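# The double exponential transformation and the asymptotic minimax risk for Gamma and generalised $F$ mixtures over compact parameter sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A density on $\mathbb R^+$ can be estimated by mapping the data onto the real line, applying local likelihood there, and transforming back. Geenens and Wang (2016) studied this method for a generic transformation, tested it on generalised $F$ densities, and left the best transformation undetermined. This paper finds how far the method can be taken on mixtures of those densities. When the parameters range over a fixed compact set with non-empty interior, the minimax squared Hellinger risk for $n$ independent observations is shown to be asymptotic to $\log n\,\log\log n/(2\pi^2n)$. For Gamma mixtures it is half as large. Neither constant depends on the parameter set. Both are attained by a one-step local likelihood estimator of growing degree, based on the transformation $\operatorname{arsinh}(\log x)$. Among estimators whose variance follows the usual fixed-bandwidth formula near the ends of the support, the bound can be attained only if $|T(x)|=(\log|\log x|)^{1+o(1)}$ as $x\to0$. Under the same assumption, the log and 'probex' transformations miss the optimal rate.

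## 1 Introduction

Let $X_1,\dots,X_n$ be independent observations from a density $f_X$ on $\mathbb R^+=(0,\infty)$. A classical way of avoiding boundary effects is to choose a smooth increasing bijection $T:\mathbb R^+\to\mathbb R$, estimate the density of $Y=T(X)$, and set
$$\hat f_X(x)=\hat f_Y(T(x))\,T'(x).\tag{1.1}$$
Geenens and Wang (2016) took $\hat f_Y$ to be the local likelihood estimator of Loader (1996) and Hjort and Jones (1996). With a fixed bandwidth $h$, they obtained an asymptotic variance proportional to $T'(x)f_X(x)/(nh)$. On the square-root scale, this reads
$$\operatorname{Var}\sqrt{\hat f_X(x)}\approx v_nT'(x),\qquad v_n\propto(nh)^{-1}.\tag{1.2}$$
They inferred that $T$ should diverge slowly at $0$, and proposed the 'probex' transformation $\Phi^{-1}(1-e^{-x})$ as an alternative to the logarithm. Their log-quadratic estimator has pointwise squared error of order $n^{-8/9}$, and they compared it with its competitors on generalised $F$ densities. They expressly left aside the question of the optimal transformation.

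That question requires a class of densities. A natural one is the convex hull of their test family, which is nonparametric and allows poles, zeros and heavy tails. Mixtures of Gamma densities are a second natural class, since the probex transformation was designed for densities resembling the Exponential.

Minimax theory on $\mathbb R^+$ has mostly concerned finite smoothness. Bochkina and Rousseau (2017) obtained near-optimal Hölder rates from Gamma mixture priors, and Ouimet (2026) studied when the Gamma kernel estimator is minimax. For densities analytic in a strip, sharp constants at the rate $\log n/n$ go back to Golubev and Levit (1996). The closest statistical results concern Gaussian location mixtures under Hellinger loss (Kim, 2014; Polyanskiy and Wu, 2021; Jia et al., 2023). For compactly supported mixing distributions, the order $\log n/(n\log\log n)$ was recently established by Chen and Wu (2026). For mixtures over both the shape and the scale of a Gamma or generalised $F$ density, even the order of the minimax risk does not seem to have been known.

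The transformation used below comes from numerical analysis. Up to a constant, it is the inverse of the 'double exponential' substitution of Takahasi and Mori (1974), whose optimality for quadrature in certain Hardy spaces was proved by Sugihara (1997). See Murota and Matsuo (2023) for a survey, and Adcock et al. (2015) for its use in approximation.

In this paper it is proved that, for mixtures over any fixed compact parameter set with non-empty interior,
$$\inf_{\hat f}\sup_f\ \mathbb E\int_0^\infty\Big(\sqrt{\hat f}-\sqrt f\Big)^2\ \sim\ d\,\frac{\log n\,\log\log n}{4\pi^2n},\tag{1.3}$$
where $d=2$ for generalised $F$ mixtures and $d=1$ for Gamma mixtures. The infimum is over all estimators. The number $d$ counts the ends of $\mathbb R^+$ at which the components follow a power law. A local version of (1.3) shows that the unavoidable variance is spread over those ends in proportion to $dx/(x|\log x|)$. Comparing this with (1.2) identifies the transformation.

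Section 2 describes the classes and the estimator. Section 3 proves (1.3) and its local version. Sections 4 and 5 draw the consequences for the choice of $T$ and for nearest-neighbour bandwidths, under explicit assumptions on the variance. Section 6 concludes.

## 2 Transformation density estimators

### 2.1 Densities and loss

A density $f$ on $\mathbb R^+$ will be described through $g(z)=e^zf(e^z)$, the density of $\log X$. Two families are considered:
$$\begin{aligned}
\text{(F)}\quad&g_\theta(z)=\frac a{B(\alpha,\beta)}\,\frac{e^{a\alpha(z-\mu)}}{(1+e^{a(z-\mu)})^{\alpha+\beta}},&&\theta=(\mu,a,\alpha,\beta)\in\mathbb R\times(0,\infty)^3;\\
\text{(G)}\quad&g_\theta(z)=\frac1{\Gamma(\alpha)}\,e^{\alpha(z-\mu)}\exp(-e^{z-\mu}),&&\theta=(\mu,\alpha)\in\mathbb R\times(0,\infty).
\end{aligned}$$
These are the generalised $F$ and Gamma families. In either case, $\Theta$ is a fixed compact subset of the parameter space with non-empty interior. The class $\mathcal M$ consists of all $f$ for which $g=\int g_\theta\,\Pi(d\theta)$, with $\Pi$ a probability measure on $\Theta$. Put $d=2$ in case (F) and $d=1$ in case (G), and write
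$$L=\log n,\qquad\ell=\log\log n,\qquad\rho_n=\frac{L\ell}{4\pi^2n}.$$

An estimator is any non-negative measurable function of $x$ and the sample. For a Borel set $A\subset\mathbb R^+$, its maximal risk and maximal variance on $A$ are
$$R_A(\hat f)=\sup_{f\in\mathcal M}\mathbb E_f\int_A\Big(\sqrt{\hat f}-\sqrt f\Big)^2,\qquad V_A(\hat f)=\sup_{f\in\mathcal M}\int_A\operatorname{Var}_f\sqrt{\hat f}.$$
Clearly $V_A\le R_A$. Both are unchanged by a change of variable, so the loss favours no transformation.

### 2.2 Transformation

Let
$$T_*(x)=\operatorname{arsinh}(\log x),\qquad Y_i=T_*(X_i/\sigma_n),$$
where $\sigma_n=1$ in case (F) and $\sigma_n=L$ in case (G). In the second case, the rescaling brings the largest observations to order one. The density of $Y_i$ is
$$f_Y(y)=g(\sinh y+\log\sigma_n)\cosh y.\tag{2.1}$$

### 2.3 Local likelihood estimator

The estimator only needs to be defined for large $n$. Set
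$$r=\lceil\ell^{1/10}\rceil,\qquad p=\lceil(r+1)L/\pi\rceil,\qquad m=\lfloor n/r\rfloor,\qquad k=\lceil r^3L\rceil.$$
The first $m$ observations, with order statistics $Y_{(1)}<\dots<Y_{(m)}$, provide a pilot histogram. Its cells are $[Y_{(jk)},Y_{((j+1)k)})$ for $r\le j<\lfloor m/k\rfloor-r$, and their union is an interval $I$. On a cell of length $t$, the pilot is $\tilde f=k/(mt)$.

Let $Z=\{y:4r\le|y|\le\ell-4r\}$ in case (F), and let $Z$ be the negative half of that set in case (G). To each $y\in I$ attach the window
$$W=\begin{cases}[y-r,y+r]\cap I,&y\in Z,\\ [\lfloor y\rfloor,\lfloor y\rfloor+1)\cap I,&y\notin Z.\end{cases}$$
On $W$, the density is modelled by a polynomial $P$ of degree at most $p$. With a uniform kernel, the local log-likelihood of the remaining observations is
$$\sum_{i>m}\mathbf 1_W(Y_i)\log P(Y_i)-(n-m)\int_WP.$$
One Fisher scoring step from $\tilde f$ amounts to maximising
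$$\sum_{i>m}\mathbf 1_W(Y_i)\frac{P(Y_i)}{\tilde f(Y_i)}-\frac{n-m}2\int_W\frac{P^2}{\tilde f}.$$
Let $K_W$ be the reproducing kernel of the polynomials of degree at most $p$ in $L^2(W,du/\tilde f(u))$. The value of the maximiser at $y$ is
$$\check f(y)=\frac1{n-m}\sum_{i>m}\mathbf 1_W(Y_i)\frac{K_W(y,Y_i)}{\tilde f(Y_i)}.\tag{2.2}$$
For $y\in I$, let $\hat f_Y(y)$ be $\check f(y)$ truncated to $[(1-r^{-1/2})\tilde f(y),\,2\tilde f(y)]$. Put $\hat f_Y=0$ outside $I$. Back-transformation through (1.1), with $T(x)=T_*(x/\sigma_n)$, gives the estimator $\hat f^*$. It depends on the case, (F) or (G), but not on $\Theta$.

## 3 Asymptotic properties

Let $D_n=[1/n,1/e]\cup[e,n]$ in case (F) and $D_n=[1/n,1/e]$ in case (G). Define
$$\lambda_n(A)=\frac1\ell\int_{A\cap D_n}\frac{dx}{x|\log x|},$$
so that $\lambda_n(\mathbb R^+)=d$.

**Theorem 3.1.** *In case (F) or (G), let $\Theta$ be compact with non-empty interior, and let $\zeta_n\to0$. The following hold as $n\to\infty$, uniformly over Borel sets $A\subset\mathbb R^+$.*

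*(i) The estimator $\hat f^*$ satisfies $R_A(\hat f^*)\le(\lambda_n(A)+o(1))\rho_n$.*

*(ii) Every estimator with $R_A(\hat f)\le n^{-1+\zeta_n}$ satisfies $V_A(\hat f)\ge(\lambda_n(A)-o(1))\rho_n$, where the $o(1)$ term does not depend on the estimator.*

*Consequently $\inf_{\hat f}R_A(\hat f)=(\lambda_n(A)+o(1))\rho_n$, and (1.3) holds.*

The last sentence follows from (i) and (ii) by taking $n^{\zeta_n}=L^2$. Below, $c,C,M$ denote positive constants depending only on $\Theta$, and $n$ is large. All estimates are uniform over $\mathcal M$.

### 3.1 The transformed density

Put $\omega(z)=1$ in case (F) and $\omega(z)=1+e^z$ in case (G). For a suitable $M$,
$$\begin{gathered}|g'/g|\le C\omega\ \text{ on }\mathbb R,\qquad c\le g\le C\ \text{ on }[-M,M],\\ g'/g\ge c\ \text{ on }(-\infty,-M],\qquad g'/g\le-c\,\omega\ \text{ on }[M,\infty).\end{gathered}\tag{3.1}$$
These bounds are immediate for each $g_\theta$. They pass to mixtures because $g'/g$ is a weighted average of the $g_\theta'/g_\theta$. With $G$ the distribution function of $g$, integrating (3.1) gives
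$$\begin{gathered}e^{-C(|z|+\omega(z))}\le g(z)\le Ce^{-c(|z|+\omega(z))},\\ \omega(z)\min\{G(z),1-G(z)\}\le Cg(z).\end{gathered}\tag{3.2}$$

The density $g$ also extends to complex $z$. In case (G) it is entire, with
$$|g(z)|\le C\exp(Ce^{\operatorname{Re}z}).\tag{3.3}$$
In case (F), for $M$ large enough, it is analytic and bounded by $C$ on
$$\mathcal D=\{|\operatorname{Im}z|<1/M\}\cup\{|\operatorname{Re}z|>M\}.$$
To see this, put $w=a(z-\mu)$. Use $e^{\alpha w}(1+e^w)^{-\alpha-\beta}$ when $\operatorname{Re}w\le0$ and $e^{-\beta w}(1+e^{-w})^{-\alpha-\beta}$ when $\operatorname{Re}w\ge0$, with principal branches. The two expressions agree on the strip.

Let $e_p(W)$ be the error of best uniform approximation to $f_Y$ on $W$ by polynomials of degree at most $p$. Suppose $f_Y$ is analytic and bounded by $B$ inside the ellipse with foci $y\pm h$ and minor semi-axis $b$. Then Bernstein's theorem (Trefethen, 2013, Theorem 8.2) gives
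$$e_p([y-h,y+h])\le2B\,(h/b)\exp\{-p\operatorname{arsinh}(b/h)\}.\tag{3.4}$$
Finally, let $Q$ be the interval between the quantiles of $Y$ of orders $1/n$ and $1-1/n$, and put $\kappa=Le^{-r}$.

**Lemma 3.2.**

*(a) On $\mathbb R$, $|f_Y'|\min(F_Y,1-F_Y)\le Cf_Y^2$.*

*(b) The set $Q\setminus Z$ meets $O(r)$ of the intervals $[j,j+1)$, $j\in\mathbb Z$. On $Q$, $f_Y\ge n^{-C}$. Every interval $W\subset Q$ of length at most $1$ has $e_p(W)\le e^{CL-cp}$.*

*(c) Let $y\in Z$. On $[y-2r,y+2r]$, $f_Y\ge e^{-\kappa}$ and $|(\log f_Y)'|\le\kappa$. Moreover,*
$$e_p([y-r,y+r])\le n^{-1/2}e^{-L/(4r)}.$$

Part (a) is the condition of Csörgő and Révész (1978).

*Proof.* For a point $u$ of the transformed scale, write $z=\sinh u+\log\sigma_n$. By (2.1) and (3.1),
$$|(\log f_Y)'(u)|\le C\omega(z)\cosh u.\tag{3.5}$$
Together with (3.2), this gives (a).

For $u\in Q$, (3.2) gives $|z|+\omega(z)\le CL$, and hence $f_Y(u)\ge n^{-C}$. It also gives $|u|\le\ell+C$ and, in case (G), $u\le C$. This proves the first two claims of (b).

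For complex $u$,
$$\operatorname{Re}\sinh u=\sinh(\operatorname{Re}u)\cos(\operatorname{Im}u),\qquad\operatorname{Im}\sinh u=\cosh(\operatorname{Re}u)\sin(\operatorname{Im}u).$$
Hence $\sinh$ maps a fixed strip $|\operatorname{Im}u|\le b_0\le1$ into $\mathcal D$. Consider the ellipse with foci $y\pm1$, $y\in Q$, and minor semi-axis $b_0$. On it, $|f_Y|\le CL$ in case (F), and $|f_Y|\le e^{CL}$ in case (G), by (3.3). Now (3.4) completes (b).

In (c), a real $u\in[y-2r,y+2r]$ satisfies $2r\le|u|\le\ell-2r$, and $u<0$ in case (G). Thus $\cosh u\le Le^{-2r}$, and in case (G),
$$e^z\cosh u=Le^{-\sinh|u|}\cosh u\le CLe^{-2r}.$$
It follows that $|z|+\omega(z)\cosh u\le CLe^{-2r}$. The first two claims now follow from (3.2) and (3.5).

For the last claim, apply (3.4) with $h=r$ and $b=\pi/2-r^{-2}$. On this ellipse, $|\operatorname{Re}u-y|\le2r$. Therefore $\operatorname{Re}\sinh u$ has the sign of $y$ and modulus at least $\sinh(2r)\sin(r^{-2})\ge2r$. In both cases, $f_Y$ is then analytic on the ellipse and bounded by $e^\kappa$. Finally,
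$$p\operatorname{arsinh}(b/r)\ge\frac L2\Big(1+\frac1r\Big)\Big(1-\frac C{r^2}\Big)\ge\frac L2+\frac L{3r},$$
while $\kappa+\log(2r)=o(L/r)$. ∎

### 3.2 Upper bound

The variance of (2.2) is controlled by the following inequality. Its proof uses a fast decreasing polynomial, in the sense of Ivanov and Totik (1990).

**Lemma 3.3.** *Uniformly over polynomials $P$ of degree at most $p$,*
$$P(0)^2\le(1+o(1))\frac p\pi\int_{-1}^1P(u)^2e^{-r\kappa|u|}\,du.$$

*Proof.* Let $\Lambda=r^2\kappa$. For integers $1\le j\le\Lambda$, let $q_j$ be the least odd integer not smaller than $e\Lambda/j$. Define
$$\Psi(u)=\prod_{j\le\Lambda}\frac{\sin(q_j\arcsin u)}{q_ju}.$$
This is a polynomial with $\Psi(0)=1$. Its degree is $O(\Lambda\log\Lambda)=O(r^2e^{-r}L\ell)=o(L)$, because $\ell\le r^{10}$.

On $[-1,1]$, every factor has modulus at most $1$, and those with $j\le\Lambda|u|$ have modulus at most $1/e$. Hence
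$$\Psi(u)^2\le e^{-2\lfloor\Lambda|u|\rfloor}\le e^{-\lfloor\Lambda|u|\rfloor/r}\le e^{1/r}e^{-r\kappa|u|}.$$
The product $P\Psi$ has degree at most $q=p+o(L)$. Expanding it in the Legendre polynomials $P_j$ and using Cauchy–Schwarz gives
$$P(0)^2\le\sum_{j\le q}\big(j+\tfrac12\big)P_j(0)^2\int_{-1}^1(P\Psi)^2.$$
Since $P_{2i+1}(0)=0$ and $P_{2i}(0)^2\sim1/(\pi i)$, the sum is asymptotic to $q/\pi\sim p/\pi$. ∎

*Proof of Theorem 3.1(i).* There are three steps.

*The pilot.* Put $F_Y(Y_{(0)})=0$ and $F_Y(Y_{(m+1)})=1$. Let $E$ be the event that every spacing
$$F_Y(Y_{(i+k)})-F_Y(Y_{(i)}),\qquad0\le i\le m+1-k,$$
lies within $(1\pm1/r)k/m$. Each spacing is distributed as the $k$th of $m$ uniform order statistics. Chernoff's binomial bound therefore gives
$$\mathbb P(E^c)\le2(m+1)e^{-ck/r^2}\le n^{-2}.$$
Since $\int\hat f_Y\le2$, the loss never exceeds $3$, so $E^c$ can be neglected.

On $E$, each of the two tails outside $I$ has probability between $rk/(2m)$ and $2rk/m$. These bounds are of order $r^5L/n=o(\rho_n)$, so the loss outside $I$ is negligible. They also lie between $1/n$ and $n^{-1/2}$, so $I\subset Q$.

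For $y\in Z$, Lemma 3.2(c) shows that the probability on either side of $[y-r,y+r]$ is at least $e^{-\kappa}>n^{-1/2}$. This interval therefore lies in $I$.

By Lemma 3.2(a), the oscillation of $\log f_Y$ on a cell is at most $C(2k/m)/(rk/2m)=O(1/r)$. Hence
$$\tilde f/f_Y=1+O(1/r)\quad\text{uniformly on }I.\tag{3.6}$$

*Bias and variance.* Condition on a pilot sample in $E$, and fix $y\in I$ with window $W$. By (3.6),
$$\operatorname{Var}\check f(y)\le\frac1{n-m}\int_WK_W(y,u)^2\frac{f_Y(u)}{\tilde f(u)^2}\,du=(1+o(1))\frac{K_W(y,y)}n.$$
The mean of $\check f(y)$ is the value at $y$ of the orthogonal projection of $f_Y$ onto the polynomials. Subtracting the best uniform approximant and using Cauchy–Schwarz gives
$$(\mathbb E\check f(y)-f_Y(y))^2\le4e_p(W)^2K_W(y,y)\int_W\frac1{\tilde f}.$$
This uses $K_W(y,y)\int_W1/\tilde f\ge1$, which holds because constants are reproduced.

By Lemma 3.2, the quantity $n\,e_p(W)^2\int_W1/\tilde f$ is at most $4re^{\kappa-L/(2r)}$ for $y\in Z$, and at most $e^{CL-cp}$ otherwise. Both tend to $0$, so the squared bias is $o(K_W(y,y)/n)$.

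By (3.6), the truncation interval contains $f_Y(y)$, and its lower end is $(1-o(1))f_Y(y)$. Hence
$$\mathbb E\Big(\sqrt{\hat f_Y(y)}-\sqrt{f_Y(y)}\Big)^2\le(1+o(1))\frac{K_W(y,y)}{4nf_Y(y)}.\tag{3.7}$$

*Integration.* Only $O(r)$ distinct windows are used on $I\setminus Z$, and each satisfies $\int_WK_W(y,y)\,dy/\tilde f(y)=p+1$. Their total contribution is $O(r^2L/n)=o(\rho_n)$.

For $y\in Z$ and $|u|\le1$, Lemma 3.2(c) and (3.6) give
$$\frac1{\tilde f(y+ru)}\ge(1-o(1))\frac{e^{-r\kappa|u|}}{f_Y(y)}.$$
Lemma 3.3 then yields
$$K_W(y,y)=\sup_P\frac{P(y)^2}{\int_WP^2/\tilde f}\le(1+o(1))\frac p{\pi r}f_Y(y)=(1+o(1))\frac L{\pi^2}f_Y(y).$$
Inserting this in (3.7) proves (i), with $\lambda_n(A)$ replaced by $\lambda_n'(A)=\ell^{-1}\operatorname{Leb}(T_*(A/\sigma_n)\cap Z)$.

It remains to compare the two measures, both of which have mass at most $d$. The part of $D_n$ where $5r\le\log|\log x|\le\ell-5r$ has $\lambda_n$-measure $d-o(1)$ and is mapped into $Z$. On that part, the derivative of $T_*(x/\sigma_n)$ is $(1+o(1))/(x|\log x|)$, uniformly. Thus $\sup_A|\lambda_n'(A)-\lambda_n(A)|\to0$. ∎

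Renormalising $\hat f^*$ to integrate to one preserves the bound for $A=\mathbb R^+$. Indeed, $\int\hat f^*\ge1-o(1)$ on $E$, and $\big\|u/\|u\|-w\big\|^2\le\|u-w\|^2/\|u\|$ whenever $w$ is a unit vector of $L^2$.

### 3.3 Lower bound

The idea is that signed mixtures can imitate power laws with exponents almost as large as $\log n$, however small $\Theta$ is. A related observation, that differentiating a Gamma density in its rate produces one with a larger shape, underlies the identifiability results of Ho and Nguyen (2015).

Fix $\varepsilon\in(0,1/4)$. In this subsection, constants and $o(1)$ terms may depend on $\varepsilon$. Let $z_0=L^\varepsilon$. Put $U=\{|z|\ge z_0\}$ in case (F) and $U=\{z\le-z_0\}$ in case (G). For $s>0$, define
$$\phi_s^-(z)=\sqrt{2s}\,e^{s(z+z_0)}\mathbf 1\{z\le-z_0\},\qquad\phi_s^+(z)=\phi_s^-(-z).$$
The functions $\phi_s^+$ are used in case (F) only. For a signed measure $\nu$ on $\Theta$, write $g_\nu=\int g_\theta\,\nu(d\theta)$, and let $\|\nu\|$ be its total variation.

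**Lemma 3.4.** *For every $s\in[L^\varepsilon,L^{1-2\varepsilon}]$, there are finitely supported signed measures $\nu^\pm$ on $\Theta$ such that, uniformly in $s$,*
$$\|\nu^\pm\|\le n^{o(1)},\qquad\|g_{\nu^\pm}-\phi_s^\pm\|_{L^2(U)}\le n^{-1+o(1)}.$$

*Proof.* It is enough to treat $\phi_s^-$, since the proof for $\phi_s^+$ exchanges the two tails and the roles of $\alpha$ and $\beta$. Hold all parameters fixed except $(\mu,\alpha)$, which range over a square $[\mu_0,\mu_0+\delta]\times[\alpha_0,\alpha_0+\delta]$ within $\Theta$. In case (G), set $a=\beta=1$.

*Varying the scale isolates one power.* On $U$,
$$g_\theta(z)=\sum_{j\ge0}c_je^{a(\alpha+j)(z-\mu)}\quad(z<0),\qquad g_\theta(z)=\sum_{j\ge0}c_je^{-a(\beta+j)(z-\mu)}\quad(z>0).\tag{3.8}$$
Here $c_j=a\binom{-\alpha-\beta}j/B(\alpha,\beta)$ in case (F). In case (G), only the first series arises, and $c_j=(-1)^j/(j!\,\Gamma(\alpha))$. In both cases, $c/j!\le|c_j|\le C^{j+1}$.

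Let $J=\lceil L^{1-\varepsilon/2}\rceil$ and $\eta=\delta/(2J)$. Replacing $\mu_0$ by $\mu_0+i\eta$ multiplies the $j$th terms in (3.8) by the $i$th powers of
$$\xi_j=e^{-a(\alpha+j)\eta}\qquad\text{and}\qquad\xi_j'=e^{a(\beta+j)\eta}.$$
For $0\le j<J$, these $2J$ numbers are bounded and at least $c/J$ apart.

Fix $j<J$. Let $\sum_{i<2J}b_i\xi^i$ be the Lagrange polynomial equal to $1$ at $\xi_j$ and to $0$ at the other $2J-1$ numbers. Its product form gives $\sum|b_i|\le(CJ)^{2J}=n^{o(1)}$.

Give weight $b_i$ to the parameter $(\mu_0+i\eta,\alpha)$. In the resulting signed mixture, all terms of (3.8) of index below $J$ cancel, on both tails, except $c_je^{a(\alpha+j)(z-\mu_0)}$ on the left. The terms of index at least $J$ total at most $n^{o(1)}e^{-aJ|z|/2}$. Their $L^2(U)$-norm is below $n^{-2}$, because $Jz_0\ge L^{1+\varepsilon/2}$.

Dividing by $c_je^{-a(\alpha+j)\mu_0}$ costs a factor of at most $C^JJ!=n^{o(1)}$. Thus each function
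$$e^{a(\alpha+j)z}\mathbf 1\{z<0\},\qquad\alpha\in[\alpha_0,\alpha_0+\delta],\quad0\le j<J,\tag{3.9}$$
is within $n^{-2+o(1)}$, in $L^2(U)$, of some $g_\nu$ with $\|\nu\|\le n^{o(1)}$.

*Varying the shape fills the gaps.* Take $j=\lceil s/a\rceil<J$. The exponents in (3.9) then fill an interval of length $a\delta$ inside $[s,s+C]$. Divide that interval into $H=\lceil L/(\varepsilon\ell)\rceil$ equal parts, with nodes $t_0,\dots,t_H$. The Lagrange weights $l_i$ for extrapolation from these nodes to $s$ satisfy
$$\sum_i|l_i|\le\sum_i\frac{C^H}{(a\delta/H)^H\,i!\,(H-i)!}\le\Big(\frac{2eC}{a\delta}\Big)^H=n^{o(1)}.$$
For $z<0$, the interpolation remainder formula gives
$$\Big|e^{sz}-\sum_il_ie^{t_iz}\Big|\le\frac{(C|z|)^{H+1}}{(H+1)!}e^{-s|z|}\le\Big(\frac{2C}s\Big)^{H+1}e^{-s|z|/2}.$$
Since $s^H\ge L^{\varepsilon H}\ge n$, this error has $L^2(U)$-norm at most $n^{-1+o(1)}$. Combine the measures obtained for the $t_i$ with weights $l_i$, and multiply by $\sqrt{2s}\,e^{sz_0}$. This factor is $n^{o(1)}$, because $sz_0\le L^{1-\varepsilon}$. ∎

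The exponents will now be placed in geometric progression, a device due to Newman (1964). Orthogonal perturbations of a mixture are then formed, as in Kim (2014) and Polyanskiy and Wu (2021). The last step is the information inequality argument of Brown and Low (1991); see also Derumigny and Schmidt-Hieber (2023).

*Proof of Theorem 3.1(ii).* There are four steps.

*Separated exponentials.* Let
$$\Delta=\frac{\pi^2}{(1-\varepsilon)L},\qquad N_1=\Big\lfloor\frac{(1-3\varepsilon)\ell}\Delta\Big\rfloor,\qquad s_i=L^\varepsilon e^{i\Delta}\quad(1\le i\le N_1).$$
All the $s_i$ lie in the range of Lemma 3.4. By the Müntz distance formula (Borwein and Erdélyi, 1995, Section 4.2), the $L^2$-distance from $\phi_{s_i}^-$ to the span of the other $\phi_{s_j}^-$ equals $\prod_{j\ne i}|s_i-s_j|/(s_i+s_j)$. This product is at least
$$\prod_{j\ge1}\tanh^2\frac{j\Delta}2\ge\exp\Big(\frac2\Delta\int_0^\infty\log\tanh\frac u2\,du\Big)=e^{-\pi^2/(2\Delta)}=n^{-(1-\varepsilon)/2}.$$
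The same holds for the $\phi_{s_i}^+$, which are orthogonal to the $\phi_{s_j}^-$.

Let $\nu_1,\dots,\nu_{dN_1}$ be the measures that Lemma 3.4 attaches to these functions. Since $N_1=n^{o(1)}$, every combination $\nu=\sum b_i\nu_i$ satisfies
$$\|g_\nu\|_{L^2(\mathbb R)}\ge\tfrac12n^{-(1-\varepsilon)/2}\max_i|b_i|.\tag{3.10}$$

*A cube of mixtures.* Let $\Pi_0=\sum|\nu_i|/\sum\|\nu_i\|$, a probability measure on $\Theta$, and write $g_0=g_{\Pi_0}$. Then $|\nu|\le n^{o(1)}\max_i|b_i|\,\Pi_0$ as measures. Since $g_0\le C$, (3.10) gives
$$|\nu|\le n^{(1-\varepsilon)/2+o(1)}\Big(\int\frac{g_\nu^2}{g_0}\Big)^{1/2}\Pi_0.\tag{3.11}$$
By (3.10), the functions $g_\nu$ with $\nu(\Theta)=0$ form a space of dimension at least $N=dN_1-1$. Choose $w_1,\dots,w_N$ in that space, orthonormal in $L^2(dz/g_0)$, and put
$$g^{(t)}=g_0+\sum_{i=1}^Nt_iw_i,\qquad t\in[-\tau,\tau]^N,\qquad\tau=n^{-1/2+\varepsilon/4}.$$
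By (3.11), the perturbation of the mixing measure is dominated by $\gamma\Pi_0$, where $\gamma=n^{-\varepsilon/4+o(1)}\to0$. It has total mass zero. Thus every $g^{(t)}$ corresponds to a member of $\mathcal M$, and $|g^{(t)}/g_0-1|\le\gamma$.

*The information inequality.* Let $\hat f$ satisfy $R_{\mathbb R^+}(\hat f)\le n^{-1+o(1)}$, and put $\hat g(z)=e^z\hat f(e^z)$. Define
$$S_i=2\int\sqrt{\hat g}\,\frac{w_i}{\sqrt{g_0}},\qquad\chi_i(t)=2\int\sqrt{g^{(t)}}\,\frac{w_i}{\sqrt{g_0}}.$$
By Cauchy–Schwarz, $|\mathbb E_tS_i-\chi_i(t)|\le n^{-1/2+o(1)}=o(\tau)$. Also,
$$\frac{\partial\chi_i}{\partial t_i}=\int\frac{w_i^2}{\sqrt{g^{(t)}g_0}}\ge(1+\gamma)^{-1/2}.$$
Integrating in $t_i$ from $-\tau$ to $\tau$ shows that the average of $\partial\mathbb E_tS_i/\partial t_i$ over the cube is at least $1-o(1)$.

The likelihood ratio is a polynomial in $t$ with bounded coefficients, so differentiation under the expectation is permitted. The Fisher information of the sample for $t_i$ is $n\int w_i^2/g^{(t)}\le n/(1-\gamma)$. The Cramér–Rao inequality gives
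$$\operatorname{Var}_tS_i\ge\frac{1-\gamma}n\Big(\frac{\partial\mathbb E_tS_i}{\partial t_i}\Big)^2.$$
By Jensen's inequality, the average of $\operatorname{Var}_tS_i$ over the cube is at least $(1-o(1))/n$. By Bessel's inequality, $\sum_i\operatorname{Var}_tS_i\le4\int\operatorname{Var}_t\sqrt{\hat g}$. Therefore
$$V_{\mathbb R^+}(\hat f)\ge(1-o(1))\frac N{4n}=(1-o(1))(1-\varepsilon)(1-3\varepsilon)\,d\rho_n.$$
As $\varepsilon$ is arbitrary, this proves (ii) for $A=\mathbb R^+$.

*Localisation.* Now let $R_A(\hat f)\le n^{-1+\zeta_n}$. The estimator equal to $\hat f$ on $A$ and to $\hat f^*$ on $A^c$ has total risk at most $n^{-1+o(1)}$. The case just proved and part (i) give
$$(d-o(1))\rho_n\le V_A(\hat f)+R_{A^c}(\hat f^*)\le V_A(\hat f)+(d-\lambda_n(A)+o(1))\rho_n.$$
This is (ii). ∎

## 4 The choice of the transformation

Theorem 3.1(ii) prescribes how much variance a good estimator must have in each region, whereas (1.2) distributes the variance according to $T'$. To compare the two, define for $0<t_1<t_2<1$ the *blocks*
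$$B_n^\pm(t_1,t_2)=\{x:L^{t_1}\le\pm\log x<L^{t_2}\},$$
using only $B_n^-$ in case (G). Each block has $\lambda_n$-measure $t_2-t_1$.

Let $T:\mathbb R^+\to\mathbb R$ be a fixed smooth increasing bijection. Say that the variance of a sequence of estimators *follows $T$* if there are numbers $v_n>0$ such that
$$V_{A_n}(\hat f_n)\sim v_n\int_{A_n}T'(x)\,dx\tag{4.1}$$
whenever $A_n$ is a finite union of blocks with fixed exponents. This is an integrated form of (1.2). It places no condition on the bias, the kernel or the degree.

**Theorem 4.1.** *Under the conditions of Theorem 3.1, the variance of $\hat f^*$ follows $T_*$, with $v_n=L/(4\pi^2n)$. Now let $\hat f_n$ be any sequence whose variance follows $T$, and put $R_n=R_{\mathbb R^+}(\hat f_n)$.*

*(i) If $T(x)=\log x$, then $R_n\ge(\log n)^{2-o(1)}/n$.*

*(ii) If $T(x)=\Phi^{-1}(1-e^{-x})$, then $R_n\ge(\log n)^{3/2-o(1)}/n$.*

*(iii) If $R_n\sim d\rho_n$, then $|T(x)|=(\log|\log x|)^{1+o(1)}$ as $x\to0$. In case (F), the same holds as $x\to\infty$.*

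*Proof.* The integral of $T_*'$ over a block is asymptotic to $(t_2-t_1)\ell$. The first statement thus follows from the two parts of Theorem 3.1.

In (i) and (ii), $-T(x)$ is asymptotic to a constant times $|\log x|^q$ as $x\to0$, with $q=1$ and $q=1/2$ respectively. Only those $n$ with $R_n\le L^2/n$ need be considered. Fix $\eta\in(0,1/2)$. Theorem 3.1(ii) and (4.1), applied to $B_n^-(\eta,2\eta)$, give $v_nL^{2q\eta}\ge c_\eta\rho_n$. Applying (4.1) to $B_n^-(\eta,1-\eta)$ then gives
$$R_n\ge c\,v_nL^{q(1-\eta)}\ge c_\eta'\,\rho_nL^{q(1-3\eta)}.$$
As $\eta$ is arbitrary, both claims follow.

For (iii), let $B_n$ be a block with exponents $t_1,t_2$. For small $\eta$, let $A_n\supset B_n$ be the union of the $d$ blocks with exponents $\eta$ and $1-\eta$. By hypothesis,
$$v_n\int_{A_n}T'\le(d+o(1))\rho_n.$$
Theorem 3.1(ii) gives
$$v_n\int_{B_n}T'\ge(t_2-t_1-o(1))\rho_n,\qquad v_n\int_{A_n\setminus B_n}T'\ge\big(d-2d\eta-(t_2-t_1)-o(1)\big)\rho_n.$$
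Subtracting and letting $\eta\to0$ shows that $v_n\int_{B_n}T'\sim(t_2-t_1)\rho_n$.

Put $\psi(t)=-T(\exp(-e^t))$, an increasing function. For the left blocks, the last relation reads
$$\psi(t_2\ell)-\psi(t_1\ell)\sim(t_2-t_1)\rho_n/v_n\qquad(0<t_1<t_2<1).$$
Successive values of $\ell=\log\log n$ have ratio tending to one. For real $t\to\infty$, choose $n$ with $\ell\sim8t$. Bracketing $t,2t,4t$ between nearby fixed multiples of $\ell$, and using monotonicity, gives
$$\frac{\psi(4t)-\psi(2t)}{\psi(2t)-\psi(t)}\to2.$$
Hence $\psi(2^{j+1})-\psi(2^j)=2^{j(1+o(1))}$. Summing over $j$ and using monotonicity again gives $\psi(t)=t^{1+o(1)}$. The right blocks are treated in the same way. ∎

Under (4.1), there is thus a limit to the benefit of slow divergence. Both the logarithm and the probex transformation diverge too quickly to reach the optimal rate. A transformation diverging like $\log\log\log(1/x)$ is too slow to attain (1.3).

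## 5 Nearest-neighbour bandwidth

With a nearest-neighbour bandwidth, Geenens and Wang (2016) found an asymptotic variance proportional to $f_X(x)^2$, whatever the transformation. On the square-root scale, this is $\operatorname{Var}\sqrt{\hat f_X(x)}\approx v_nf_X(x)$. Such a variance is too small near the boundary for the requirement of Theorem 3.1(ii).

**Proposition 5.1.** *Under the conditions of Theorem 3.1, suppose that, for some $v_n>0$,*
$$V_{A_n}(\hat f_n)\asymp v_n\sup_{f\in\mathcal M}\int_{A_n}f$$
*when $A_n=\mathbb R^+$ and when $A_n$ is any left block with fixed exponents. Then, for every $t\in(0,1)$ and all large $n$,*
$$R_{\mathbb R^+}(\hat f_n)>\frac{\exp\{(\log n)^t\}}n.$$

*Proof.* Suppose the conclusion fails along a subsequence. Then $v_n=O(e^{L^t}/n)$ along it. Take $t<t_1<t_2<1$. By (3.2), the block $B_n^-(t_1,t_2)$ has probability at most $C\exp(-cL^{t_1})$ under every $f\in\mathcal M$. The maximal variance on this block is therefore $o(1/n)$. This contradicts Theorem 3.1(ii) with $\zeta_n=L^{t-1}$. ∎

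## 6 Concluding remarks

On Gamma and generalised $F$ mixtures over a compact parameter set with non-empty interior, a transformation chosen in advance and followed by local likelihood is asymptotically minimax in squared Hellinger loss. Each power-law end of the support contributes $\log n\,\log\log n/(4\pi^2n)$. The lower bound already holds for Gamma mixtures whose components are all arbitrarily close to the standard Exponential.

Three limitations should be kept in mind. First, $\hat f^*$ differs from the estimators of Geenens and Wang (2016) in more than the transformation: its local model is a polynomial of growing degree, fitted by one scoring step. Second, the variance formulas in Sections 4 and 5 are assumptions. They extend to moving regions the formulas those authors derived at fixed points, and they have not been verified here for their estimators. Theorem 3.1 does not use them. Third, the error terms decrease very slowly, so the results do not rank the transformations at practical sample sizes.
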